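# Convergence Rates of Sound Reach–Avoid Bounds for Every Discount Factor Below One and Without an Invariant Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

Value iteration on a discrete abstraction gives sound lower and upper bounds on the discounted reach-avoid value function of a Lipschitz control system. Tabbara, Badr, and Sibai proved that these bounds converge at first order in the cell radius $\varepsilon$. Their theorem requires an invariant domain, a uniform grid, a finite control set, and $\gamma L_f<1$, where $\gamma$ is the discount factor and $L_f$ is the Lipschitz constant of the dynamics.

We give rates for the same bounds for every $\gamma\in(0,1)$ and on arbitrary grids. Let $\Lambda>1$ bound the exponential rate at which trajectories separate. On an invariant domain, the uniform error is $O(\varepsilon^\alpha)$ with $\alpha=\min\{1,\log(1/\gamma)/\log\Lambda\}$. If trajectories can exit, with a constant exit value, then the value function can be discontinuous. For $K$ controls and dynamics that compress volume at rate at most $J$, we prove an $L^1$ rate with exponent $\beta=\min\{1,\log(1/\gamma)/\log(KJ\Lambda)\}$, with a logarithmic loss when $\gamma KJ\Lambda=1$. No adaptive randomized sampling method improves $\alpha$, and none improves $\beta$ when $J>1$ and $J\Lambda\ge2$. In contrast, if exiting is at least as costly as every failure, then almost every enlargement of the domain admits every $L^1$ exponent below $\alpha$.

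**Keywords:** Hamilton-Jacobi reachability analysis, Formal verification, Convergence rates

## 1 Introduction

A safety certificate for a nonlinear control system is useful only if it is both correct and reasonably tight. Hamilton-Jacobi (HJ) reachability analysis encodes a reach-avoid (RA) specification in a value function $V_\gamma$. Its sign determines whether the target can be reached safely, and its magnitude measures the margin. Tabbara, Badr, and Sibai [1] compute bounds $\underline V_\gamma\le V_\gamma\le\overline V_\gamma$ that are correct on every grid over a compact domain $\mathcal X$.

Their tightness guarantee [1, Theorem 3] is an error of at most $2L\varepsilon/(1-\gamma)$, where $L$ is the Lipschitz constant of the failure and reward functions. It assumes that $\gamma L_f<1$, that no trajectory leaves $\mathcal X$, that the control set is finite, and that the grid is uniform. The first two assumptions are restrictive. For instance, the Dubins car in [1] has $\gamma L_f\approx1.3$ and can drive out of its domain. Invariance is the harder assumption to remove, since $V_\gamma$ can jump at any state from which some control sequence hits $\partial\mathcal X$.

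In this paper, we analyze the same bounds without these assumptions. We find that the boundary changes the optimal worst-case exponent, and that the number of controls enters this exponent. Throughout, $\gamma<1$, the data are Lipschitz, and leaving $\mathcal X$ has a constant value.

We make four contributions:

- On invariant domains, for compact control sets and arbitrary grids, we prove a uniform rate $\varepsilon^\alpha$ and a first-order rate at every state of nonzero value (Theorem 1). This contains [1, Theorem 3].
- Without invariance, for finite control sets and bounded volume compression, we prove an $L^1$ rate with exponent $\beta$ and a first-order rate at almost every state of nonzero value (Theorem 2). This covers all five case studies of [1].
- If the exit value is at most the infimum of the failure function, we recover every $L^1$ exponent below $\alpha$ for almost every size of the domain (Theorem 3). This needs neither finitely many controls nor a volume condition.
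- We prove that $\alpha$ is optimal among all sampling methods, and that $\beta$ is optimal when $J>1$ and $J\Lambda\ge2$ (Theorem 4).

## 2 Related Work

The closest work is [1], from which we take the abstraction, the Bellman equations, and their soundness. Rates for continuous value functions and convergence results for discontinuous ones are available in several neighboring settings. To our knowledge, neither the exponent $\beta$ nor the rate for almost every domain has appeared before.

### 2.1 Hamilton-Jacobi reachability analysis

Li et al. [2] introduce the discounted RA value function and show that it is Lipschitz when $\gamma L_f<1$. For additive costs, Hölder exponents given by the ratio of discounting to expansion are classical; see Capuzzo Dolcetta and Ishii [3], Bernstein and Shimkin [4], and Harder and Peitz [5]. Our exponent $\alpha$ is the RA counterpart of theirs, and its lower bound uses a repelling fixed point, as in [5]. The first-order rate at states of nonzero value relies on the min-max form of the RA measure.

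For discontinuous solutions, Bardi et al. [6] prove convergence of schemes for pursuit-evasion games, and Bokanowski et al. [7] prove $L^1$ estimates for HJ equations in one dimension. We consider discrete-time systems in any dimension.

### 2.2 Symbolic control synthesis

Grüne and Junge [8] and Reissig and Rungger [9] prove convergence of finite approximations for undiscounted problems with state constraints. Liu [10] shows that an abstraction can be placed between two perturbed versions of a system. Our Lemma 2 is a quantitative comparison of this kind. Gracia and Lahijanian [11] study convergence of abstractions of stochastic systems.

### 2.3 Viability theory

Cardaliaguet et al. [12] approximate discontinuous value functions, with convergence estimates, by treating their epigraphs as viability kernels. Rieger [13] proves linear convergence of the viability kernel algorithm for systems with shadowing properties. We assume no shadowing or controllability property.

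### 2.4 Other related work

Fränzle [14] shows that reachability in hybrid systems becomes tractable under robustness to noise. Theorem 3 is similar in spirit, but it varies the domain and gives a rate. Chow and Tsitsiklis [15] prove query lower bounds for stochastic dynamic programming. Our lower bounds use the standard device of hiding independent bumps [16]. The new ingredient is a system that converts small bumps into jumps of $V_\gamma$.

## 3 Preliminaries

All norms and distances are taken in the infinity norm, and $|Z|$ denotes the Lebesgue measure of $Z$. We consider
$$x_{t+1}=f(x_t,u_t),\qquad x_t\in\mathbb R^n,\quad u_t\in\mathcal U,$$
where $\mathcal U\subset\mathbb R^m$ is compact and
$$\|f(x,u)-f(y,v)\|\le L_f\|x-y\|+L_u\|u-v\|.$$
If $\mathcal U$ is finite and is not subsampled, only the case $u=v$ is used. The failure function $l$ and the reward function $r$ are bounded and $L$-Lipschitz on $\mathbb R^n$. The domain $\mathcal X$ is a finite union of compact boxes. Data given only on $\mathcal X$ extend to $\mathbb R^n$ with the same constants, by McShane's theorem [17] applied to each coordinate.

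Let $\lambda_t$ be a Lipschitz constant of $x_0\mapsto x_t$ that is valid for every fixed control sequence, with $\lambda_0=1$. Fix $\gamma\in(0,1)$, and fix $C_0\ge1$ and $\Lambda>1$ such that
$$\lambda_t\le C_0\Lambda^t\qquad(t\ge0).\tag{1}$$
The choice $\lambda_t=L_f^t$ is always allowed, but $\Lambda$ can be much smaller than $L_f$ (Section 8). Define
$$\alpha:=\min\Big\{1,\frac{\log(1/\gamma)}{\log\Lambda}\Big\},\qquad\text{so that }\gamma\Lambda^\alpha\le1.$$

For a bounded sequence $\omega=(l_t,r_t)_{t\ge0}$, let
$$G(\omega):=\sup_{t\ge0}\min\Big\{\gamma^tr_t,\ \min_{j\le t}\gamma^jl_j\Big\}.$$
As in the experiments of [1], $l$ and $r$ are replaced by a constant $c\le0$ outside $\mathcal X$. To express this, let $\omega^k$ be $\omega$ with every entry of index at least $k$ replaced by $(c,c)$, and let $\omega^\infty=\omega$. For $x\in\mathcal X$, the RA value function is
$$V_\gamma(x):=\sup_{\mathbf u\in\mathcal U^{\mathbb N}}G(\omega^{k}),$$
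where $\omega=(l(x_t),r(x_t))_t$ is evaluated along the trajectory from $x$ under $\mathbf u$, and $k$ is the first time with $x_k\notin\mathcal X$. This agrees with the definition by policies in [1], since both are the unique bounded solution of the same Bellman equation.

**Lemma 1.** Let $\omega$ and $\omega'$ be bounded sequences.

(a) If $\phi$ is continuous and non-decreasing, then
$$|\phi(G(\omega))-\phi(G(\omega'))|\le\sup_t\max\big\{|\phi(\gamma^tl_t)-\phi(\gamma^tl'_t)|,\ |\phi(\gamma^tr_t)-\phi(\gamma^tr'_t)|\big\}.$$

(b) If a bounded sequence satisfies $w_t\le\min\{l_t,\max\{r_t,\gamma w_{t+1}\}\}$ for all $t$, then $w_0\le G(\omega)$. The same holds with both inequalities reversed.

(c) If $l_t\ge c$ for all $t$, then $G(\omega^k)$ is non-decreasing in $k\in\{1,2,\dots,\infty\}$.

*Proof.* See Appendix A. ∎

## 4 Discrete Abstractions

We recall the construction of [1]. A grid is a finite cover of $\mathcal X$ by boxes $[[s]]\subseteq\mathcal X$ with centers $x_c(s)$ and radii at most $\varepsilon\le1$. It need not be uniform. An absorbing state $s_\bot$ represents $\mathbb R^n\setminus\mathcal X$. The action set $A\subseteq\mathcal U$ is finite, and every control is within $\eta\le\varepsilon$ of an action. If $A=\mathcal U$, we take $\eta=0$.

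For each cell $s$ and action $a$, choose a set $R(s,a)$ with
$$\{f(x,u):x\in[[s]],\ u\in\mathcal U,\ \|u-a\|\le\eta\}\subseteq R(s,a)\subseteq B_{L_f\varepsilon+L_u\eta}\big(f(x_c(s),a)\big).\tag{2}$$
The successor set $\Delta(s,a)$ consists of the abstract states whose sets meet $R(s,a)$. We speak of the *invariant case* when $R(s,a)\subseteq\mathcal X$ for all cells and actions. If $f(\mathcal X\times\mathcal U)\subseteq\mathcal X$, this is arranged by intersecting $R(s,a)$ with $\mathcal X$, as in [1, Theorem 3].

The cell bounds $\underline l(s),\overline l(s),\underline r(s),\overline r(s)$ enclose $l$ and $r$ on $[[s]]$ and lie within $L\varepsilon$ of their values at $x_c(s)$. All four equal $c$ at $s_\bot$. The computed bounds are the unique solutions [1, Proposition 1] of
$$\overline V_\gamma(s)=\min\Big\{\overline l(s),\max\Big\{\overline r(s),\ \gamma\max_{a\in A}\max_{s'\in\Delta(s,a)}\overline V_\gamma(s')\Big\}\Big\},$$
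$$\underline V_\gamma(s)=\min\Big\{\underline l(s),\max\Big\{\underline r(s),\ \gamma\max_{a\in A}\min_{s'\in\Delta(s,a)}\underline V_\gamma(s')\Big\}\Big\}.$$

We study the error
$$e(x):=\max_{s:\,x\in[[s]]}\max\big\{\overline V_\gamma(s)-V_\gamma(x),\ V_\gamma(x)-\underline V_\gamma(s)\big\}.$$
Stopping value iteration at tolerance $\delta^*$ adds at most $\gamma\delta^*/(1-\gamma)$ to this error, because both operators are $\gamma$-contractions.

The number $M:=L+\max\{\sup|l|,\sup|r|,|c|\}$ bounds all cell bounds and all value functions in absolute value. Unless stated otherwise, $C$ denotes constants that depend only on $\gamma,L_f,L_u,L,M,C_0$, and $\Lambda$.

## 5 Value Function Error Bounds

Since $V_\gamma$ can be discontinuous, we compare whole abstract paths with trajectories. An *abstract path* is a sequence $(s_t,a_t)$ with $s_{t+1}\in\Delta(s_t,a_t)$. Its sequences of upper and lower cell bounds are denoted by $\overline\omega$ and $\underline\omega$. It is *matched* to a control sequence $\mathbf u$ if $\|u_t-a_t\|\le\eta$ for all $t$. Define
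$$\zeta:=(L_f+1)\varepsilon+2L_u\eta,\qquad\rho_t:=(1+\lambda_t)\varepsilon+\zeta\sum_{j<t}\lambda_j,\qquad\mathcal E:=\sup_{t\ge0}\gamma^t\min\{L\rho_t,2M\}.$$
By (1), the inequality $\min\{p,q\}\le p^\alpha q^{1-\alpha}$, and $\gamma\Lambda^\alpha\le1$,
$$\rho_t\le C\varepsilon\Lambda^t\qquad\text{and}\qquad\mathcal E\le C\varepsilon^\alpha.\tag{3}$$

**Lemma 2.** Let $s$ be a cell and let $x\in[[s]]$.

(a) (Soundness [1].) $\underline V_\gamma(s)\le V_\gamma(x)\le\overline V_\gamma(s)$.

(b) Some abstract path from $s$ satisfies $G(\overline\omega)=\overline V_\gamma(s)$. Every control sequence is matched to an abstract path from $s$ with $G(\underline\omega)\le\underline V_\gamma(s)$.

(c) Consider an abstract path from $s$ that first reaches $s_\bot$ at time $k\le\infty$, and the trajectory from $x$ under a matched control sequence. For $t<k$, the state $x_t$ is within $\rho_t$ of a point of $\mathcal X$, and the cell bounds at $s_t$ are within $L\rho_t$ of $l(x_t)$ and $r(x_t)$, respectively. If $k<\infty$, then $x_k$ is within $\rho_k$ of a point outside $\mathcal X$.

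*Proof.* See Appendix B. ∎

Let $\tau(x)$ be the least $t\ge1$ for which some trajectory from $x$ satisfies
$$x_0,\dots,x_{t-1}\in\mathcal X\qquad\text{and}\qquad\operatorname{dist}(x_t,\partial\mathcal X)\le\rho_t.$$
Set $\tau(x)=\infty$ if there is no such $t$. In the invariant case, set $\tau\equiv\infty$. For $v\in(0,M]$, let $T(v)$ be the least integer with $2M\gamma^{T(v)}\le v$.

**Proposition 1.** For every $x\in\mathcal X$:

(a) $e(x)\le\max\{\mathcal E,\ 2M\gamma^{\tau(x)}\}$.

(b) If $|V_\gamma(x)|\ge v>0$ and $\tau(x)\ge T(v)$, then $e(x)\le C\varepsilon v^{1-1/\alpha}$.

*Proof.* We first compare matched sequences entry by entry. We then apply Lemma 1(a) with two choices of $\phi$.

*Step 1: Agreement before time $\tau(x)$.* Take a matched pair with abstract exit time $k$ and concrete exit time $k'$. In the invariant case, both are infinite. Otherwise, suppose that $k\ne k'$, and let $j=\min\{k,k'\}$. Then $x_0,\dots,x_{j-1}\in\mathcal X$. By Lemma 2(c), there is a point within $\rho_j$ of $x_j$ such that exactly one of the two points lies in $\mathcal X$. The segment joining them meets $\partial\mathcal X$, so $j\ge\tau(x)$.

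Hence the entries of $\overline\omega$ and $\underline\omega$ differ from those of $\omega^{k'}$ by at most $L\rho_t$ at each index $t<\tau(x)$. They differ by at most $2M$ at every index.

*Step 2: Proof of (a).* Take $\phi$ to be the identity. For every matched pair, $G(\overline\omega)$ and $G(\underline\omega)$ are then within $D:=\max\{\mathcal E,2M\gamma^{\tau(x)}\}$ of $G(\omega^{k'})$. The first path of Lemma 2(b), with $u_t=a_t$, gives $\overline V_\gamma(s)\le V_\gamma(x)+D$. The second gives $G(\omega^{k'})\le\underline V_\gamma(s)+D$ for every control sequence, so $V_\gamma(x)\le\underline V_\gamma(s)+D$.

*Step 3: Proof of (b).* Let $T=T(v)$, let $p=M\gamma^T\le v/2$, and let $\phi(w)=\operatorname{sgn}(w)\max\{|w|-p,0\}$. This function is $1$-Lipschitz and sends every discounted entry of index at least $T$ to zero. The argument of Step 2 therefore gives
$$|\phi(W)-\phi(V_\gamma(x))|\le D':=L\max_{t<T}\gamma^t\rho_t\qquad\text{for }W\in\{\underline V_\gamma(s),\overline V_\gamma(s)\}.$$
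Note that $|\phi(V_\gamma(x))|\ge p$. If $D'<p$, then $\phi(W)$ and $\phi(V_\gamma(x))$ are nonzero and have the same sign, so $|W-V_\gamma(x)|\le D'$. If $D'\ge p$, then $|W-V_\gamma(x)|\le D'+2p\le3D'$.

Finally, $\gamma^t>v/(2M)$ for $t<T$, and $\Lambda\le\gamma^{-1/\alpha}$. Thus (3) gives $D'\le C\varepsilon v^{1-1/\alpha}$. ∎

## 6 Convergence Guarantees

### 6.1 Invariant domains

**Theorem 1.** In the invariant case, for every $\gamma\in(0,1)$ and $x\in\mathcal X$,
$$e(x)\le C\varepsilon^\alpha,\qquad\text{and}\qquad e(x)\le C\varepsilon\,|V_\gamma(x)|^{1-1/\alpha}\ \text{ if }V_\gamma(x)\ne0.$$
If $A=\mathcal U$, then also
$$e(x)\le2L\varepsilon\,\sup_{t\ge0}\ \gamma^t\sum_{j=0}^tL_f^j.\tag{4}$$

*Proof.* The first two bounds follow from Proposition 1 with $\tau\equiv\infty$ and from (3). For (4), take $\lambda_t=L_f^t$ and $\eta=0$. Then $\rho_t=2\varepsilon\sum_{j\le t}L_f^j$, and $e(x)\le\mathcal E$. ∎

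The right side of (4) is at most $2L\varepsilon/(1-\gamma)$ if $\gamma L_f\le1$, and it is strictly smaller if $\gamma L_f<1$. If $L_f<1$, it is at most $2L\varepsilon/(1-L_f)$ for all $\gamma$.

### 6.2 Domains that trajectories can leave

Bounds that are constant on closed cells cannot converge uniformly to a discontinuous function, so we now measure the error in $L^1$. We say that the system *compresses volume at rate at most $J\ge1$* if there is a constant $C_1$ such that
$$\big|\{x_0\in\mathcal X:\ x_1,\dots,x_{t-1}\in\mathcal X,\ x_t\in Z\}\big|\le C_1J^t|Z|\tag{5}$$
for every $t\ge1$, every fixed control sequence, and every Borel set $Z$. Sampled smooth differential equations have this property (Section 8).

**Theorem 2.** Let $A=\mathcal U$ have $K$ elements, and assume (5). Define
$$\Theta:=KJ\Lambda,\qquad\beta:=\min\Big\{1,\frac{\log(1/\gamma)}{\log\Theta}\Big\}.$$
The following hold for every $\gamma\in(0,1)$ and every grid, with constants that may also depend on $\mathcal X,K,J$, and $C_1$.

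1. If $\gamma\Theta\ne1$, then $\int_{\mathcal X}e\,dx\le C\varepsilon^\beta$. If $\gamma\Theta=1$, then $\int_{\mathcal X}e\,dx\le C\varepsilon\log(2/\varepsilon)$.
2. For almost every $x$ with $V_\gamma(x)\ne0$, there is a constant $C(x)$, independent of the grid, such that $e(x)\le C(x)\varepsilon$.
3. Call a cell unclassified if $\underline V_\gamma(s)\le0<\overline V_\gamma(s)$. For $v\in(0,M]$, the states with $|V_\gamma(x)|\ge v$ that lie in unclassified cells have total volume at most $C\varepsilon v^{-1/\beta}$.

*Proof.* We bound the distribution of $\tau$ and then apply Proposition 1.

*Step 1: States that approach the boundary.* For $\rho\le1$, the $\rho$-neighborhood of $\partial\mathcal X$ has volume at most $C\rho$. We apply (5) to the $\rho_t$-neighborhood for each of the $K^t$ control sequences of length $t$. With (3), this gives
$$|\{x\in\mathcal X:\tau(x)=t\}|\le C(KJ)^t\rho_t\le C\varepsilon\Theta^t.\tag{6}$$
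If $\rho_t>1$, the same bound holds because $|\mathcal X|\le|\mathcal X|\rho_t$.

*Step 2: The integrated error.* Proposition 1(a) gives
$$\int_{\mathcal X}e\,dx\le|\mathcal X|\,\mathcal E+C\sum_{t\ge1}\gamma^t\min\{1,\varepsilon\Theta^t\}.$$
The first term is at most $C\varepsilon^\beta$, since $\beta\le\alpha$. Split the sum at $t_0=\lceil\log(1/\varepsilon)/\log\Theta\rceil$. It is at most
$$\varepsilon\sum_{t<t_0}(\gamma\Theta)^t+\frac{\gamma^{t_0}}{1-\gamma}.$$
Evaluating the geometric sum proves the first claim.

*Step 3: The pointwise rate.* Consider the states from which some trajectory hits $\partial\mathcal X$ at a positive time before leaving $\mathcal X$. By (5), they form a countable union of null sets. Let $x$ lie outside this union, with $v:=|V_\gamma(x)|>0$. There are finitely many control sequences of length less than $T(v)$, so $\tau(x)\ge T(v)$ for all sufficiently small $\varepsilon$. Proposition 1(b) then applies. For the remaining values of $\varepsilon$, we use $e\le2M$.

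*Step 4: Unclassified cells.* A state as in the third claim has $e(x)\ge v$. Let $C'$ be the constant of Proposition 1(b). If $C'\varepsilon v^{-1/\alpha}<1$, then such a state must have $\tau(x)<T(v)$. By (6) and $\Theta\le\gamma^{-1/\beta}$, these states have volume at most $C\varepsilon\Theta^{T(v)-1}\le C\varepsilon v^{-1/\beta}$. If $C'\varepsilon v^{-1/\alpha}\ge1$, then $\varepsilon v^{-1/\beta}$ is bounded below by a positive constant, and the bound $|\mathcal X|$ suffices. ∎

**Remark 1.** Neither hypothesis of Theorem 2 can be dropped. Let $\mathcal X=[0,1]$, $l\equiv1$, and $r\equiv c=-1$, and let $R(s,a)$ be the ball in (2).

- The autonomous system $f(x)=\min\{0,\frac12-x\}$ violates (5). It has $V_\gamma=0$ on $[0,\frac12]$.
- The system $f(x,u)=-|x-u|$ with $\mathcal U=[0,1]$ satisfies (5) with $J=2$. It has $V_\gamma=0$ on $\mathcal X$.

In both cases $s_\bot\in\Delta(s,a)$ for all $s$ and $a$, so $\underline V_\gamma\le-\gamma$ on every grid.

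### 6.3 Almost every domain

The loss from $\alpha$ to $\beta$ can be avoided by moving the boundary. For $\theta\in(0,1]$, let
$$\mathcal X_\theta:=\{x:\operatorname{dist}(x,\mathcal X)\le\theta\}.$$
Let $e_\theta$ be the error when $\mathcal X_\theta$ is used as the domain, both in $V_\gamma$ and in the abstraction.

**Theorem 3.** Let $\gamma\in(0,1)$, let $\mathcal U$ be compact, and assume that $c\le\inf l$. Let $\mu$ be a finite Borel measure on $\mathbb R^n$, for example Lebesgue measure on $\mathcal X_1$.

1. For all but countably many $\theta$, we have $\int_{\mathcal X_\theta}e_\theta\,d\mu\to0$ as $\varepsilon\to0$.
2. Let $b\in(0,1]$ satisfy $\gamma\Lambda^b<1$. For every $\theta$ outside a set of zero $b$-dimensional Hausdorff measure, there is a constant $C(\theta)$ such that every abstraction of Section 4 on $\mathcal X_\theta$ satisfies
$$\int_{\mathcal X_\theta}e_\theta\,d\mu\le C(\theta)\,\varepsilon^b.$$

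In particular, for almost every $\theta$, every exponent below $\alpha$ is attained, and the exponent $1$ is attained if $\gamma\Lambda<1$.

*Proof.* We enclose the bounds between value functions on moving domains. We then split the range of values into bands, each of which involves a finite horizon, and use monotonicity in $\theta$ on each band.

*Step 1: Moving domains.* For a real sequence $\boldsymbol\theta=(\theta_t)_{t\ge1}$ and $x\in\mathbb R^n$, let $W[\boldsymbol\theta](x):=\sup_{\mathbf u}G(\omega^k)$, where $k$ is the first $t\ge1$ with $\operatorname{dist}(x_t,\mathcal X)>\theta_t$. We write $W[\theta]$ for a constant sequence. For $\theta\in(0,1]$, its restriction to $\mathcal X_\theta$ is the value function of that domain. By Lemma 1(c), $W[\boldsymbol\theta]$ is non-decreasing in $\boldsymbol\theta$.

These functions are measurable. Indeed, by Lemma 1(c), the payoff is the infimum of $G(\omega^j)$ over $j=\infty$ and all $j\ge1$ with $\operatorname{dist}(x_j,\mathcal X)>\theta_j$. Each $G(\omega^j)$ is continuous in $(x,\mathbf u)$, and each condition is open. The payoff is thus upper semicontinuous, and so is its supremum over the compact set $\mathcal U^{\mathbb N}$.

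*Step 2: Enclosure.* Let $W^\pm:=W[(\theta\pm\rho_t)_t]$. Take a matched pair for the domain $\mathcal X_\theta$, with abstract exit time $k$. By Lemmas 1(a) and 2(c), both $G(\overline\omega)$ and $G(\underline\omega)$ are within $\mathcal E$ of $G(\omega^k)$.

Lemma 2(c) also gives $\operatorname{dist}(x_t,\mathcal X)\le\theta+\rho_t$ for $t<k$, and $\operatorname{dist}(x_k,\mathcal X)>\theta-\rho_k$ if $k<\infty$. Hence the exit time used in $W^+$ is at least $k$, and the one used in $W^-$ is at most $k$. Lemmas 1(c) and 2(b) now give
$$\overline V_\gamma(s)\le W^+(x)+\mathcal E\qquad\text{and}\qquad\underline V_\gamma(s)\ge W^-(x)-\mathcal E.$$
Since $W^-\le W[\theta]\le W^+$, it follows that
$$e_\theta\le\mathcal E+W^+-W^-\qquad\text{on }\mathcal X_\theta.\tag{7}$$

*Step 3: Bands of values.* For $T\ge1$, define
$$\phi_T(v):=\int_0^v\mathbf 1\{M\gamma^T<|w|\le M\gamma^{T-1}\}\,dw,\qquad\Phi_T(\theta):=\int\phi_T(W[\theta])\,d\mu\quad(\theta\in\mathbb R).$$
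Then $\sum_T\phi_T(v)=v$ for $|v|\le M$. Each $\Phi_T$ is non-decreasing, with total increase at most $2M\gamma^{T-1}\mu(\mathbb R^n)$.

Since $\phi_T$ vanishes on $[-M\gamma^T,M\gamma^T]$, Lemma 1(a) shows that $\phi_T(W[\boldsymbol\theta])$ depends only on the $\theta_t$ with $t<T$. By (3), the number $\varrho_T:=C\varepsilon\Lambda^T$ bounds $\rho_t$ for all such $t$. Monotonicity gives
$$\phi_T(W[\theta-\varrho_T])\le\phi_T(W^-)\le\phi_T(W^+)\le\phi_T(W[\theta+\varrho_T]).$$
Summing over $T$ and integrating (7), we obtain
$$\int_{\mathcal X_\theta}e_\theta\,d\mu\le\mathcal E\,\mu(\mathbb R^n)+\sum_{T\ge1}\big[\Phi_T(\theta+\varrho_T)-\Phi_T(\theta-\varrho_T)\big].\tag{8}$$
Outside a countable set of $\theta$, every $\Phi_T$ is continuous at $\theta$. Dominated convergence in (8) then proves the first claim.

*Step 4: The exceptional set.* For $j\ge1$, let $Z_{T,j}$ be the set of $\theta\in(0,1]$ for which some $\varrho>0$ satisfies
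$$\Phi_T(\theta+\varrho)-\Phi_T(\theta-\varrho)>jT^2\gamma^T\varrho^b.$$
The radii that satisfy this inequality are bounded. By the $5r$-covering theorem [18, Theorem 2.1], there are disjoint intervals $[\theta_i-\varrho^{(i)},\theta_i+\varrho^{(i)}]$ of this kind whose fivefold dilations cover $Z_{T,j}$. The increments of $\Phi_T$ over these intervals sum to at most its total increase. Therefore,
$$\sum_i(\varrho^{(i)})^b\le\frac{2M\mu(\mathbb R^n)}{\gamma\,jT^2}.$$
Thus $\bigcup_TZ_{T,j}$ is covered by intervals whose lengths have $b$-th powers summing to $O(1/j)$. The set $\bigcap_j\bigcup_TZ_{T,j}$ consequently has zero $b$-dimensional Hausdorff measure.

For $\theta$ outside this set, there is a $j$ such that, for every $\varepsilon$, the sum in (8) is at most
$$j(C\varepsilon)^b\sum_{T\ge1}T^2(\gamma\Lambda^b)^T.$$
This series converges. Since $b\le\alpha$, we also have $\mathcal E\le C\varepsilon^b$, which proves the second claim. The last statement follows by taking countably many $b$ increasing to $\alpha$, or $b=1$. ∎

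## 7 Optimality of the Exponents

The proof of Theorem 2 takes a union bound over $K^t$ control sequences and multiplies expansion by volume compression. We next show that all three factors of $\Theta$ are necessary simultaneously, for any algorithm.

A *query* at $x\in\mathcal X$ returns $l(x)$, $r(x)$, and $f(x,u)$ for all $u\in\mathcal U$. An *$N$-query method* makes at most $N$ queries, possibly adaptively and at random, and returns a function $\widehat V$. It need not be sound. The abstraction of [1] with $N$ cells is such a method, and on a box it can be given radius $\varepsilon=O(N^{-1/n})$.

**Theorem 4.** Fix $n\ge1$, $\gamma\in(0,1)$, and $\Lambda>1$. All systems below have $L=1$, $|l|,|r|\le2$, and $c=-1$.

1. There is a $c_0>0$ such that, for every $N\ge1$ and every $N$-query method, some autonomous system with $L_f=\Lambda$ and invariant domain $[0,1]^n$ satisfies
$$\mathbb E\int_{\mathcal X}|\widehat V-V_\gamma|\,dx\ge c_0N^{-\alpha/n}.$$
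2. Let $K\ge1$, $J>1$, and $J\Lambda\ge2$. There are a box $\mathcal X$ and constants $C_1,c_0>0$ with the following property. For every $N\ge1$ and every $N$-query method, some system with $K$ controls and $L_f=2\Lambda$ satisfies (1) with $C_0=4$, satisfies (5), and has
$$\mathbb E\int_{\mathcal X}|\widehat V-V_\gamma|\,dx\ge c_0N^{-\beta/n}.$$

*Proof.* See Appendix C. ∎

By Theorems 1 and 2, the bounds of [1] on uniform grids are therefore minimax optimal over these classes up to a constant factor. The only exception is the logarithmic factor when $\gamma\Theta=1$.

## 8 Case Studies

We apply the theorems to the systems of [1], assuming exact integration over the sampling period $t_s$. Some of these systems have periodic coordinates. The proofs in Sections 5 and 6 apply unchanged with the periodic distance.

### 8.1 Sampled differential equations

The five systems of [1] are the Dubins car, 3D evasion, the double integrator, the van der Pol oscillator, and the kinematic bicycle. Each is used with finitely many controls. Each vector field is smooth near the compact set swept out from $\mathcal X$ in one period, so a smooth cutoff makes it globally Lipschitz without changing $f$ on $\mathcal X$.

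If the divergence is at least $-d$, with $d\ge0$, then Liouville's formula gives (5) with $C_1=1$ and $J=\exp(dt_s)$. Hence Theorem 2 applies to all five systems, on their original domains and for every $\gamma<1$. In particular, the bounds converge at first order at almost every state of nonzero value.

### 8.2 Dubins car and double integrator

Under a common control sequence, the difference in heading or velocity between two trajectories stays constant. Thus $\lambda_t=1+t_st$ is valid for both systems, and (1) holds for every $\Lambda>1$. We can therefore arrange $\gamma\Lambda<1$ for every $\gamma<1$.

For the Dubins car on a torus, Theorem 1 gives a uniform error $O(\varepsilon)$ for every $\gamma<1$. The analysis of this system in [1] requires $\gamma<e^{-0.3}\approx0.741$.

For the Dubins car on a box, with $\gamma=0.96$ and three controls, Theorem 2 gives every $L^1$ exponent below $\log(1/0.96)/\log3\approx0.037$. Now lower the exit value from $-1$ to $\min l=-1.3$. Theorem 3 then gives the exponent $1$ for almost every enlargement of the box. The same conclusion holds for the double integrator, and for both systems with their continuous control sets.

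## 9 Conclusion

We proved convergence rates for sound RA bounds for every discount factor below one. On invariant domains, the optimal exponent is determined by the expansion rate $\Lambda$. When trajectories can exit, and there are $K$ controls and volume compression at rate at most $J$, the product $KJ\Lambda$ takes its place. This is unavoidable when $J>1$ and $J\Lambda\ge2$. If $c\le\inf l$, almost every size of the domain restores every exponent below $\alpha$.

The systems that attain $\beta<1$ are not invertible, so we do not know the optimal exponent for sampled flows. We also leave open the remaining values of $(J,\Lambda)$, the logarithm at $\gamma\Theta=1$, and the undiscounted case.

## Appendix A: Proof of Lemma 1

(a) A continuous non-decreasing function commutes with finite minima and bounded suprema. Hence
$$\phi(G(\omega))=\sup_t\min\Big\{\phi(\gamma^tr_t),\min_{j\le t}\phi(\gamma^jl_j)\Big\}.$$
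The claim follows because minima and suprema are non-expansive.

(b) Let $G_t$ be the value of $G$ on the tail of $\omega$ that starts at index $t$. Separating the first term of the supremum gives
$$G_t=\min\{l_t,\max\{r_t,\gamma G_{t+1}\}\}.\tag{9}$$
Thus $(w_t-G_t)_+\le\gamma(w_{t+1}-G_{t+1})_+$ for all $t$, and boundedness gives $w_0\le G_0$. The reversed case is symmetric.

(c) Let $k<k'\le\infty$. The tail of $\omega^k$ at index $k$ has value $c$. In the tail of $\omega^{k'}$ at index $k$, every discounted failure entry is at least $c$, and the discounted rewards tend to $0\ge c$. This tail therefore has value at least $c$. The two sequences agree before index $k$, so (9) gives $G(\omega^k)\le G(\omega^{k'})$. ∎

## Appendix B: Proof of Lemma 2

(a) Along a trajectory from $x$ with exit time $k$, choose cells $s_t$ containing $x_t$ for $t<k$, with $s_0=s$. Set $s_t=s_\bot$ for $t\ge k$. By (2), these states and any matched actions form an abstract path.

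The sequence $w_t=\overline V_\gamma(s_t)$ then satisfies the reversed inequality of Lemma 1(b) for $\omega^k$. Hence $\overline V_\gamma(s)\ge G(\omega^k)$ for every control sequence. If instead each $u_t=a_t$ is chosen to attain the maximum in the equation for $\underline V_\gamma(s_t)$, then $w_t=\underline V_\gamma(s_t)$ satisfies the direct inequality. Hence $\underline V_\gamma(s)\le G(\omega^k)\le V_\gamma(x)$.

(b) For the first claim, choose a maximizing action and successor in the equation for $\overline V_\gamma$ at each step, and apply both directions of Lemma 1(b). For the second, choose $a_t$ within $\eta$ of $u_t$, and let $s_{t+1}$ minimize $\underline V_\gamma$ over $\Delta(s_t,a_t)$. Then $w_t=\underline V_\gamma(s_t)$ satisfies the reversed inequality of Lemma 1(b) for $\underline\omega$.

(c) Let $z_t=x_c(s_t)$ for $t<k$. If $k<\infty$, choose $z_k\in R(s_{k-1},a_{k-1})\setminus\mathcal X$. For $t<k$, the point $z_{t+1}$ is within $\varepsilon$ of $R(s_t,a_t)$. By (2) and $\|u_t-a_t\|\le\eta$, it follows that $\|z_{t+1}-f(z_t,u_t)\|\le\zeta$.

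Let $\varphi_{j,t}$ be the map from time $j$ to time $t$ under $\mathbf u$. For finite $t\le k$,
$$z_t-x_t=\varphi_{0,t}(z_0)-\varphi_{0,t}(x)+\sum_{j=1}^t\big[\varphi_{j,t}(z_j)-\varphi_{j,t}(f(z_{j-1},u_{j-1}))\big].$$
Therefore $\|z_t-x_t\|\le\lambda_t\varepsilon+\zeta\sum_{j<t}\lambda_j=\rho_t-\varepsilon$. For $t<k$, the cell bounds are within $L\varepsilon$ of $l(z_t)$ and $r(z_t)$, which completes the proof. ∎

## Appendix C: Proof of Theorem 4

Step 1 reduces both claims to the construction of systems that are sensitive to small bumps. Steps 2 and 3 treat the exponent $1$ and the first claim. Steps 4–6 treat the second claim. We write $x=(z,x')\in\mathbb R\times\mathbb R^{n-1}$. All constants are independent of $N$.

*Step 1: Hidden bumps.* For a fixed box, there are $c_1>0$ and $c_2\in(0,\frac14]$ with the following property. Whenever $h\le c_2N^{-1/n}$, the box contains $N'\ge\max\{2N,c_1h^{-n}\}$ disjoint open cubes $Q_j$ of radius $h$. Let $Q'_j$ be the concentric cube of radius $h/2$. For $\xi\in\{0,1\}^{N'}$, define the $1$-Lipschitz function
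$$\psi_\xi(x):=\sum_j\xi_j\operatorname{dist}(x,\mathbb R^n\setminus Q_j).$$
Suppose that a family of systems indexed by $\xi$ has three properties:

- Queries outside $Q_j$ do not depend on $\xi_j$.
- The restriction of $V_\gamma$ to $Q_j$ depends only on $\xi_j$.
- Changing $\xi_j$ changes $V_\gamma$ by at least $D$ almost everywhere on $Q'_j$.

Draw $\xi$ uniformly, and condition on the method's randomness and on the answers it receives. At least $N'/2$ cubes contain no query, and their bits remain uniform. Each such cube contributes at least $Dh^n/2$ to the expected error. Hence some $\xi$ has expected error at least $c_1D/4$.

*Step 2: The exponent $1$.* Take any dynamics in the relevant class, for instance one of those constructed below. Set $r\equiv-1$ and $l=-1-\psi_\xi$. Since $l\le r$, equation (9) gives $V_\gamma=l$ on $\mathcal X$. Step 1 applies with $h=c_2N^{-1/n}$ and $D=h/2$. This proves the first claim when $\alpha=1$ and the second when $\beta=1$.

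*Step 3: The first claim when $\alpha<1$.* Place the cubes in $[\frac12,1]\times[0,1]^{n-1}$, with $h=c_2N^{-1/n}$. Define
$$F(z)=\max\{0,\min\{\Lambda z,\tfrac14,\Lambda(\tfrac12-z)\}\},\qquad f(x)=(F(z)+\psi_\xi(x),0),$$
and let $l\equiv1$ and $r(x)=\max\{-1,\min\{z,\frac12-z\}\}$. The two summands in $f$ are supported on opposite sides of $z=\frac12$, so $f$ is $\Lambda$-Lipschitz. It takes values in $[0,\frac14]\times\{0\}$, so the domain is invariant and no trajectory returns to a cube.

If $\xi_j=0$, then a state in $Q_j$ moves to the origin and stays there, so its value is $0$. If $\xi_j=1$, then a state in $Q'_j$ moves to $z\ge h/2$. It reaches $z=\frac14$ within $\lceil\log(1/(2h))/\log\Lambda\rceil$ further steps. Its value is therefore at least $D=\gamma^2(2h)^\alpha/4$, and Step 1 proves the claim.

*Step 4: A folding system.* We construct a chain of shrinking intervals, each of which is folded onto the next. The controls shift the folds slightly, and the boundary of the domain cuts the $T$-th interval.

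Let $\nu=J\Lambda\ge2$ and $P_0=1$. Recursively, let $m_t=2\lfloor\nu/2\rfloor+2$ if $P_t<\nu^t$, let $m_t=2\lfloor\nu/2\rfloor$ otherwise, and put $P_{t+1}=m_tP_t$. The first choice lies in $(\nu,2\nu]$ and the second in $[\nu/2,\nu]$. Thus each $m_t$ is an even integer in $[2,2\nu]$, and by induction
$$\tfrac12\nu^t\le P_t\le2\nu^t.\tag{10}$$

Let $q=(J+1/J)/2\in(1,J)$. For $t\ge0$, parametrize $I_t=[J^{-t},qJ^{-t}]$ by
$$p_t(y)=J^{-t}(1+(q-1)y),\qquad y\in[0,1].$$
The rest of $(0,J)$ consists of the gaps $H_t=(qJ^{-t-1},J^{-t})$ for $t\ge-1$.

Let $\mathcal U=\{i-\frac{K-1}2:0\le i<K\}$, which is symmetric about zero. For a large integer $T\ge2$, set
$$\kappa_t=2K^{-t-1}P_{t+1}/P_T\quad(t<T),\qquad\kappa_t=0\quad(t\ge T).$$
Then $|u\kappa_t|\le\frac12$ for all $u\in\mathcal U$. This is clear if $K=1$ or $t\ge T$. Otherwise, $|u\kappa_t|\le K^{-t}2^{t+1-T}\le2^{1-T}$.

Let $\operatorname{tri}(w)=\operatorname{dist}(w,2\mathbb Z)$, and define
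$$F_u(p_t(y))=p_{t+1}\big(\operatorname{tri}(m_ty+u\kappa_t)\big).$$
Put $F_u(z)=z/J$ for $z\le0$ and for $z\ge J$, and interpolate affinely on the gaps. The resulting function is continuous. The domain is
$$\mathcal X=[z_*,z_*+qJ]\times[0,1]^{n-1},\qquad z_*=p_T(1-\tfrac12K^{-T}).$$
After a translation of the whole system, this box does not depend on $T$.

Finally, set
$$\sigma=\frac{J-1}{2J^2},\qquad\delta=\frac{q-1}{K^TP_T},\qquad h=\frac{2\delta}{\sigma}.$$
Place the cubes in $[J,J(1+q)/2]\times[0,1]^{n-1}$, and define
$$f(x,u)=\big(F_u(z)+\min\{\delta,\sigma\psi_\xi(x)\},\ x'\big),\qquad l\equiv1,\qquad r\equiv-1.$$
The first coordinate of the image of each cube lies in $I_0$. We take $T$ large enough that $q+z_*/J<J$. Every trajectory from $\mathcal X$ then has its first coordinate in $(0,J)$ at all positive times, so it never returns to a cube.

*Step 5: Verification of (1) and (5).* Since $m_t$ is even, both endpoints of $I_t$ are mapped to $w_t:=p_{t+1}(|u\kappa_t|)$. Put $w_{-1}:=F_u(J)=1$. Then $F_u(H_t)=(w_{t+1},w_t)$, so different gaps have disjoint images. Since $|u\kappa_t|\le\frac12$, the slope on each gap lies between
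$$\frac1{J'}:=\frac{J-(1+q)/2}{J(J-q)}>\frac1J\qquad\text{and}\qquad\frac{q-1/J}{J-q}=1.$$

On $I_t$, the slope has absolute value $m_t/J\le2\Lambda$. On each remaining piece, $f(\cdot,u)$ is $1$-Lipschitz, because $1/J+\sigma\le1$. Thus $L_f=2\Lambda$ is valid. Once a trajectory enters some $I_t$, it passes through consecutive intervals. By (10), $j$ such steps stretch lengths by at most
$$\max\{1,\ P_{t+j}/(P_tJ^j)\}\le4\Lambda^j.$$
Splitting a segment according to the pieces that its points visit gives (1) with $C_0=4$.

For (5), fix $x'$ and a control sequence, and push forward Lebesgue measure on $[z_*,z_*+qJ]$. Let $d_k$ and $d'_k$ be the essential suprema of its density at time $k$ on the intervals $I_t$ and on the gaps, respectively.

Almost every point of $I_{t+1}$ has $m_t$ preimages in $I_t$, each with slope $\pm m_t/J$. The intervals therefore multiply densities by at most $J$. The gaps multiply densities by at most $J'$, and nothing is mapped from an interval into a gap. On $z\ge J$, which is visited only at time zero, the map is increasing with slope at least $1/J-\sigma\ge1/(2J)$. Hence $d_1,d'_1\le4J$, and
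$$d'_{k+1}\le J'd'_k,\qquad d_{k+1}\le Jd_k+J'd'_k\qquad(k\ge1).$$
Since $J'<J$, both densities are at most $C_1J^k$ with $C_1=4J/(J-J')$. Integration over $x'$ gives (5).

*Step 6: The value function.* We claim that the normalized positions in $I_t$ reachable from $p_0(y)$ form the set $\operatorname{tri}(Y_t)$, where
$$Y_0=\{y\},\qquad Y_{t+1}=m_tY_t+\kappa_t\,\mathcal U.$$
Indeed, $\operatorname{tri}(w)\in\pm w+2\mathbb Z$, the number $m_t$ is an integer, and $\operatorname{tri}$ is even and $2$-periodic. Hence
$$\operatorname{tri}\big(m_t\operatorname{tri}(w)+u\kappa_t\big)=\operatorname{tri}(m_tw\pm u\kappa_t),$$
where the sign depends only on $w$. The symmetry of $\mathcal U$ completes the induction. In particular,
$$Y_T=P_Ty+\Big\{\sum_{t<T}2u_tK^{-t-1}:\ u_t\in\mathcal U\Big\}.$$
The set in braces is an arithmetic progression with $K^T$ terms and step $2K^{-T}$. Modulo $2$, it is a full coset of $2K^{-T}\mathbb Z$.

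The position $\operatorname{tri}(w)$ in $I_T$ belongs to the domain exactly when $\operatorname{dist}(w,1+2\mathbb Z)\le K^{-T}/2$. Thus there is a constant $w_*$ such that some control sequence from $p_0(y)$ is still in the domain on reaching $I_T$ if and only if
$$\operatorname{dist}(P_Ty+w_*,\ 2K^{-T}\mathbb Z)\le\tfrac12K^{-T}.\tag{11}$$
The intervals $I_0,\dots,I_{T-1}$ lie inside the domain, and $I_{T+1}$ lies outside it. A trajectory that exits at time $k$ has payoff $-\gamma^k$. Consequently, a state in a cube that is mapped to $p_0(y)$ has value $-\gamma^{T+2}$ if (11) holds, and value $-\gamma^{T+1}$ otherwise.

On $Q'_j$, changing $\xi_j$ from $0$ to $1$ moves the successor by $\delta$, which increases $P_Ty$ by $K^{-T}$. This replaces the distance $d$ in (11) by $K^{-T}-d$, and so reverses the truth of (11) for almost every state. Step 1 therefore applies with $D=(1-\gamma)\gamma^{T+1}$.

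By (10), $h$ is within constant factors of $\Theta^{-T}$. Choose the least admissible $T$ with $h\le c_2N^{-1/n}$, so that $\Theta^T=O(N^{1/n})$. When $\beta<1$, we have $\gamma^T=\Theta^{-\beta T}$, and the expected error is at least $c_0N^{-\beta/n}$. ∎
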